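# SHARP MEAN-SQUARE RATES FOR THE MULTILEVEL AND WEIGHTED REDUCED BASIS METHOD IN STOCHASTIC STOKES CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel greedy algorithm of Chen, Quarteroni and Rozza stops when an error bound, weighted by the square root of the probability density, is below a tolerance $\epsilon$ on a sparse grid. We determine what this test guarantees, and how many snapshots are needed to pass it, uniformly in the stochastic dimension. The inputs are independent uniform or normal variables, and the viscosity is bounded from above and below. The derivatives of the optimal solution obey factorial bounds with weights $j^{-\sigma}$, $\sigma>1$, and its proper orthogonal decomposition (POD) has singular values $O(k^{-\tau})$, $\tau\ge\sigma$. Put $\mu=1-1/(2\sigma)$ and $\tau_*=\tau-(\tau-\sigma)/(4\sigma-1)$. Up to arbitrarily small losses in the exponents, an explicit grid of $O(\epsilon^{-1/\sigma})$ nodes yields the root-mean-square error $O(\epsilon^{\mu})$ with $O(\epsilon^{-1/\tau_*})$ snapshots. Stokes control problems with cubic boundary data attain both exponents simultaneously. If the solution is affine in each variable except the first few, $\tau_*$ can be replaced by $\tau$. The resulting worst-case rate $n^{-\mu\tau}$ in the reduced dimension $n$ cannot be improved by any deterministic method that sees only snapshots and error bounds of a given effectivity larger than one. For $\tau>\sigma$ this rate is strictly slower than that of POD.

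**Key words.** uncertainty quantification, stochastic optimal control, weighted reduced basis method, multilevel greedy algorithm, sparse grid, proper orthogonal decomposition, lower bound

**AMS subject classifications.** 41A46, 49N10, 65C30, 65D05, 65N15

## 1. Introduction

Statistics of an optimal control with random inputs require the solution of an optimality system at many parameter values. Reduced basis methods solve the full system at a few of these values and use the resulting snapshots to approximate all the others. For Stokes control, Chen, Quarteroni and Rozza [6] select the snapshots from a sparse grid, one level after another. A node qualifies when its a posteriori error bound, multiplied by the square root of the density $\rho$, reaches a tolerance. In their experiment with 100 random variables, 97 snapshots suffice for 41349 nodes. The weight comes from [5] and is discussed further in [20]. A related use of sparse grids is made in [12].

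The stopping test is difficult to interpret in high dimension. Firstly, a sparse grid node has few nonzero coordinates, whereas a typical realization has many. Secondly, for normal variables $\rho^{-1/2}$ is not square integrable with respect to $\rho$, so even a weighted bound on the whole parameter domain does not by itself control the mean-square error. Thirdly, a component of the solution can be large at the nodes and small on average, so that snapshots are spent on it needlessly. It is therefore natural to ask *what the tolerance certifies, and how much of the compressibility of the solution the algorithm recovers*. The related problem of balancing the tolerance against the grid is left open in [6, Section 8.1].

The convergence theory of [3, 11] compares greedy algorithms with Kolmogorov widths and presumes a search over the whole set to be approximated. Dimension-independent reduced basis rates for bounded parameters are derived in [7] by comparison with polynomials. For normal variables, the rates of [16] concern Hermite expansions. Polynomial rates do not reflect any additional low-rank structure of the solution. The closest result known to us is due to Cohen, Dahmen, DeVore and Nichols [9], who use random training sets in a cube. If polynomial approximation has order $r>2$ and the widths have order $s$, they reach a uniform accuracy $\epsilon$ with $O(\epsilon^{-1/s-3/(s(r-2))})$ snapshots, with high probability. For matrices, randomized column selection is known to compete with the singular value decomposition [8, 10], while greedy pivoting can fail to do so [8]. We know of no sharp mean-square rates for sparse grid training or for the weight $\sqrt\rho$.

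In this paper we obtain such rates. We assume uniform or normal inputs and a viscosity bounded from above and below. The solution is described by a smoothness exponent $\sigma>1$ and a POD exponent $\tau\ge\sigma$, both defined in Section 3. Set

$$
\mu=1-\frac1{2\sigma},\qquad \tau_*=\tau-\frac{\tau-\sigma}{4\sigma-1}. \tag{1.1}
$$

On suitable grids (Assumption 3), and up to arbitrarily small losses in the exponents, the tolerance $\epsilon$ certifies the error $\epsilon^{\mu}$ and costs $\epsilon^{-1/\tau_*}$ snapshots (Theorem 5.3). Both exponents are sharp among bounds that are uniform in the dimension (Theorem 6.2). For the model tested in [6], with affine boundary data and a fixed number of viscosity parameters, $\tau_*$ improves to $\tau$. The algorithm then has the best exponent among all deterministic methods that see only snapshots and error bounds of a given effectivity larger than one (Theorem 6.3). For $\tau>\sigma$ the orders of convergence satisfy

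$$
\underbrace{\sigma-\tfrac12}_{\text{polynomials}}
<\underbrace{\mu\tau_*}_{\text{greedy, general case}}
<\underbrace{\mu\tau}_{\text{greedy, affine case}}
<\underbrace{\tau-\tfrac12}_{\text{POD}} .
$$

For $\sigma=2$ and $\tau=4$ they equal $3/2$, $39/14$, $3$ and $7/2$.

Section 2 states the control problem, and Section 3 treats its stochastic regularity. Section 4 describes the algorithm. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

## 2. Problem statement

Let $y=(y_1,\dots,y_N)$ have independent components, each either uniform on $[-1,1]$ or standard normal. Its range is $\Gamma$ and its density is $\rho$. We write $\|\cdot\|_\rho$ for the $L^2_\rho(\Gamma)$ norm of scalar or Hilbert-valued functions. The weight is

$$
w(y)=\sqrt{\rho(y)/\rho(0)}=\prod_{j=1}^N w_j(y_j), \tag{2.1}
$$

where $w_j=1$ for a uniform variable and $w_j(t)=e^{-t^2/4}$ for a normal one. Dividing by $\rho(0)$ only rescales the tolerance of [6].

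Throughout, $C,c>0$ and $K\ge1$ denote constants that may change from line to line. They never depend on $N$, on the tolerance, or on the reduced space.

### 2.1. Constrained optimal control problem

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain. Its boundary is divided into nonempty, relatively open Dirichlet and Neumann parts $\partial D_D$ and $\partial D_N$. Put

$$
V=\{\mathbf v\in H^1(D)^d:\mathbf v|_{\partial D_D}=0\},\qquad Q=L^2(D),\qquad G=L^2(D)^d .
$$

The mean-free pressures of [6] may be used instead. Define

$$
a(\mathbf u,\mathbf v;y)=\int_D\nu(x,y)\,\nabla\mathbf u:\nabla\mathbf v\,dx,\qquad b(\mathbf v,q)=-\int_D q\,\nabla\cdot\mathbf v\,dx .
$$

**Assumption 1.** *The viscosity $\nu:\Gamma\to L^\infty(D)$ and the Neumann datum $\mathbf h:\Gamma\to L^2(\partial D_N)^d$ are continuous, and $0<\nu_{\min}\le\nu\le\nu_{\max}<\infty$.*

We equip $V$ with the inner product $a(\cdot,\cdot;0)$. Given $\alpha>0$ and targets $\mathbf u_d\in G$ and $p_d\in Q$, we minimize the expectation of

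$$
\tfrac12\|\mathbf u-\mathbf u_d\|_{L^2}^2+\tfrac12\|p-p_d\|_{L^2}^2+\tfrac\alpha2\|\mathbf f\|_{L^2}^2
$$

subject to the Stokes equations with body force $\mathbf f(y)\in G$. The control depends on $y$, so the problem decouples. For each $y$, its optimality system is

$$
\begin{aligned}
(\mathbf u,\mathbf v^a)+a(\mathbf u^a,\mathbf v^a;y)+b(\mathbf v^a,p^a)&=(\mathbf u_d,\mathbf v^a)&&\forall\mathbf v^a\in V,\\
(p,q^a)+b(\mathbf u^a,q^a)&=(p_d,q^a)&&\forall q^a\in Q,\\
\alpha(\mathbf f,\mathbf g)-(\mathbf u^a,\mathbf g)&=0&&\forall\mathbf g\in G,\\
a(\mathbf u,\mathbf v;y)+b(\mathbf v,p)-(\mathbf f,\mathbf v)&=(\mathbf h(y),\mathbf v)_{\partial D_N}&&\forall\mathbf v\in V,\\
b(\mathbf u,q)&=0&&\forall q\in Q.
\end{aligned}\tag{2.2}
$$

We abbreviate it as $\mathcal B(y)u(y)=\mathcal F(y)$. Here $u=(\mathbf u,p,\mathbf f,\mathbf u^a,p^a)$ lies in the Hilbert space $X=V\times Q\times G\times V\times Q$, whose norm is denoted by $\|\cdot\|$.

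### 2.2. Galerkin stability

The supremizer $T:Q\to V$ is defined by $(Tq,\mathbf v)_V=b(\mathbf v,q)$. We call a closed subspace $X_r=V_r\times Q_r\times G_r\times V_r\times Q_r$ *compatible* if $TQ_r\subset V_r$. In particular, $X$ is compatible. The following fact underlies [6, Section 6].

**Lemma 2.1.** *Under Assumption 1 there are $\beta>0$ and $\kappa>1$, depending only on the geometry, $\alpha$, $\nu_{\min}$ and $\nu_{\max}$, with the following properties. On every compatible space, $\mathcal B(y)$ has inf-sup constant at least $\beta$. The Galerkin solution $u_r(y)\in X_r$ and the error bound $\triangle_r(y)=\beta^{-1}\|\mathcal F(y)-\mathcal B(y)u_r(y)\|_{X'}$ satisfy*

$$
\operatorname{dist}(u(y),X_r)\le\|u(y)-u_r(y)\|\le\triangle_r(y)\le\kappa\operatorname{dist}(u(y),X_r). \tag{2.3}
$$

*Proof.* Since $TQ_r\subset V_r$, the inf-sup constant of $b$ on $V_r\times Q_r$ is at least that on $V\times Q$. By Brezzi's theorem [4], the Stokes operator on $V_r\times Q_r$ has a uniformly bounded inverse.

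Taking $\mathbf f=0$ now gives the inf-sup condition for the constraint, which consists of the last two lines of (2.2). On the kernel of the constraint we have $\|\mathbf u\|_V+\|p\|_Q\le C\|\mathbf f\|_G$, so the quadratic part of the cost is coercive there. A second application of Brezzi's theorem gives $\beta$.

Let $c_{\mathcal B}$ bound $\|\mathcal B(y)\|$. Then $\|u-u_r\|\le\triangle_r\le(c_{\mathcal B}/\beta)\|u-u_r\|$, and Galerkin orthogonality gives $\|u-u_r\|\le(1+c_{\mathcal B}/\beta)\operatorname{dist}(u,X_r)$. ∎

## 3. Stochastic regularity

Fix $\sigma>1$, $\tau\ge\sigma$ and $B\ge1$. Let $\mathcal A_\sigma(B)$ consist of the smooth maps $v:\Gamma\to X$ with

$$
\|\partial^{\mathbf k}v\|_\rho\le B^{|\mathbf k|+1}\,|\mathbf k|!\,\prod_{j=1}^N j^{-\sigma k_j}\qquad\forall\,\mathbf k\in\mathbb N_0^N . \tag{3.1}
$$

This is the mean-square form of the estimate in [6, Theorem 4.1], with algebraically decaying rates.

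Let $s_1(v)\ge s_2(v)\ge\dots$ be the singular values of the operator $\mathcal T_v:L^2_\rho(\Gamma)\to X$ given by $\mathcal T_v\phi=\mathbb E[\phi v]$. We define

$$
\mathcal A_{\sigma,\tau}(B)=\{v\in\mathcal A_\sigma(B):\ s_k(v)\le Bk^{-\tau}\text{ for all }k\ge1\}.
$$

The POD space of dimension $n$ is spanned by the first $n$ left singular vectors. Its error is $(\sum_{k>n}s_k^2)^{1/2}=O(n^{1/2-\tau})$.

**Assumption 2.** *The solution $u$ of (2.2) belongs to $\mathcal A_{\sigma,\tau}(B)$.*

### 3.1. Affine data

We call the data *affine* if

$$
\nu=\nu_0+\sum_{j=1}^N y_j\nu_j,\qquad \mathbf h=\mathbf h_0+\sum_{j=1}^N y_j\mathbf h_j,\qquad \|\nu_j\|_{L^\infty}+\|\mathbf h_j\|_{V'}\le Cj^{-\sigma}\quad(j\ge1). \tag{3.2}
$$

**Proposition 3.1.** *Under Assumption 1 and (3.2), there is $B$, independent of $N$, such that $u$ and the Galerkin solutions on all compatible spaces belong to $\mathcal A_\sigma(B)$. If $\nu_j=0$ for $j>N_\nu$, they are affine in the variables $y_j$, $j>N_\nu$.*

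*Proof.* Both $\mathcal B$ and $\mathcal F$ are affine in $y$, with $j$-th coefficients of norm at most $Cj^{-\sigma}$. Differentiating the Galerkin equations and using Lemma 2.1, we get

$$
\|\partial_ju_r\|\le Cj^{-\sigma}(1+\|u_r\|),\qquad 
\|\partial^{\mathbf k}u_r\|\le C\sum_jk_j\,j^{-\sigma}\|\partial^{\mathbf k-\mathbf e_j}u_r\|\quad(|\mathbf k|\ge2).
$$

By induction, $\|\partial^{\mathbf k}u_r(y)\|\le C^{|\mathbf k|}|\mathbf k|!\,(1+\|u_r(y)\|)\prod_j j^{-\sigma k_j}$. Moreover, $\|u_r\|_\rho\le C(1+\sum_j j^{-\sigma})\le C$. The last assertion holds because $\mathcal B$ then does not depend on $y_j$ for $j>N_\nu$. ∎

### 3.2. Orthogonal expansions

Let $\varphi_k$ be the orthonormal Legendre or Hermite polynomials of one variable, and put $\psi_k=\varphi_k-\varphi_k(0)$ for $k\ge1$. We set $\psi_0=\varphi_0=1$ and denote tensor products by $\varphi_{\mathbf k}$ and $\psi_{\mathbf k}$. For $k\ge1$,

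$$
w_j|\varphi_k|\le2k,\qquad w_j|\psi_k|\le4k\chi_j, \tag{3.3}
$$

where $\chi_j(t)=\mathbf 1_{t\ne0}$ for a uniform variable and $\chi_j(t)=\min(|t|,1)$ for a normal one. In the uniform case this follows from $|\varphi_k|\le\sqrt{2k+1}$. In the normal case it follows from $|\varphi_k(t)|\le e^{t^2/4}$, see [14], and from $\varphi_k'=\sqrt k\,\varphi_{k-1}$.

For a multi-index $\mathbf k$ and a finite set $S\subset\mathbb N$ define

$$
\langle\mathbf k\rangle=\prod_{j\in\operatorname{supp}\mathbf k}2k_j,\qquad \omega(S)=|S|!\prod_{j\in S}j^{-\sigma}.
$$

We shall repeatedly use that $w|\varphi_{\mathbf k}|\le\langle\mathbf k\rangle$ and that $\sum_{\operatorname{supp}\mathbf k=S}\langle\mathbf k\rangle^{-2}\le1$. The next two lemmas adapt the summation of factorial weights in [15] and the use of derivatives of bounded order in [1].

**Lemma 3.2.** *We have $\omega(S)\le1$. For disjoint sets $A$ and $E$,*

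$$
\omega(A)\omega(E)\le\omega(A\cup E)\le2^{|A|+|E|}\omega(A)\omega(E).
$$

*Moreover, $\sum_SK^{|S|}\omega(S)^\theta<\infty$ for all $K\ge1$ and $\theta>1/\sigma$, where $S$ runs over the finite subsets of $\mathbb N$.*

*Proof.* The first claim follows from $\prod_{j\in S}j\ge|S|!$. In the second, the ratio $\omega(A\cup E)/(\omega(A)\omega(E))$ is a binomial coefficient. For the third we may assume $\theta<1$. Grouping the sets by cardinality bounds the sum by

$$
\sum_{m\ge0}K^m(m!)^{\theta-1}\Big(\sum_{j\ge1}j^{-\sigma\theta}\Big)^m<\infty. \qquad∎
$$

**Lemma 3.3.** *Let $v\in\mathcal A_\sigma(B)$, $v_{\mathbf k}=\mathbb E[\varphi_{\mathbf k}v]$ and $R\ge1$. If $\operatorname{supp}\mathbf k$ is the disjoint union of $A$ and $E$, and $k_j\ge2$ on $E$, then*

$$
\|v_{\mathbf k}\|\le K^{1+|A|+|E|}\,\omega(A)\,\omega(E)^2\,\langle\mathbf k\rangle^{-R},\qquad K=K(B,R). \tag{3.4}
$$

*Consequently, $\sum_{\mathbf k}\|v_{\mathbf k}\|\langle\mathbf k\rangle^R\le C(R)$. The expansion $v=\sum v_{\mathbf k}\varphi_{\mathbf k}$ converges at every point, and $w\|v\|\le C$ on $\Gamma$.*

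*Proof.* We may take $R$ to be an integer. For $m\le k$, Rodrigues' formulas [19] and integration by parts give $\mathbb E[f\varphi_k]=\mathbb E[f^{(m)}g_{k,m}]$, where

$$
g_{k,m}=\sqrt{\tfrac{(k-m)!}{k!}}\;\varphi_{k-m}\quad\text{(normal)},\qquad g_{k,m}=\tfrac{(k-m)!}{(k+m)!}(1-t^2)^m\varphi_k^{(m)}\quad\text{(uniform)}.
$$

In the uniform case $\mathbb E[(1-t^2)^m(\varphi_k^{(m)})^2]=(k+m)!/(k-m)!$. Hence $\|g_{k,m}\|_\rho^2\le(k-m)!/k!$ in both cases.

Take $m_j=\min(k_j,2R)$ and put $S_l=\{j:k_j\ge l\}$. Applying the identity in each variable, we obtain

$$
\|v_{\mathbf k}\|\le K^{|S_1|}\langle\mathbf k\rangle^{-R}\|\partial^{\mathbf m}v\|_\rho .
$$

Since $|\mathbf m|=\sum_{l\le2R}|S_l|\le2R|S_1|$, the multinomial inequality gives

$$
|\mathbf m|!\prod_j j^{-\sigma m_j}\le(2R)^{|\mathbf m|}\prod_{l\le2R}\omega(S_l)\le K^{|S_1|}\omega(S_1)\omega(S_2).
$$

By Lemma 3.2, $\omega(S_1)\le2^{|S_1|}\omega(A)\omega(E)$ and $\omega(S_2)\le2^{|S_1|}\omega(E)$. This proves (3.4).

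The summability follows from (3.4) with $E=\emptyset$ and exponent $R+2$. By (3.3) the expansion then converges locally uniformly. Its sum equals $v$ almost everywhere, hence everywhere. ∎

We also need an elementary bound on singular values. If $\mathcal T$ is a compact operator, $(e_m)$ is an orthonormal basis and $0<\theta\le2$, then

$$
k\,s_k(\mathcal T)^\theta\le\operatorname{tr}(\mathcal T^*\mathcal T)^{\theta/2}\le\sum_m\|\mathcal Te_m\|^\theta \tag{3.5}
$$

by Jensen's inequality.

**Remark 3.1.** By (3.4), $\sum\|v_{\mathbf k}\|^\theta\le C$ for every $\theta>1/\sigma$. Thus (3.1) alone gives $s_k(v)=O(k^{-\sigma+\delta})$ for every $\delta>0$, and $\tau-\sigma$ measures additional compressibility. It also gives best $n$-term polynomial errors $O(n^{1/2-\sigma+\delta})$. The rank-one map $v_0\sum_j j^{-\sigma}y_j$ shows that the order $\sigma-1/2$ does not improve with $\tau$.

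## 4. Multilevel and weighted reduced basis method

### 4.1. Sparse grids

As in the experiments of [6], we use Gauss nodes, but we count levels from zero. In each variable let $\Theta_0=\{0\}$, and for $i\ge1$ let $\Theta_i$ be the set of zeros of $\varphi_{2^i+1}$. Let $\mathcal U_i$ be interpolation on $\Theta_i$, and put $\mathcal D_0=\mathcal U_0$ and $\mathcal D_i=\mathcal U_i-\mathcal U_{i-1}$. Tensor products are written $\Theta_{\mathbf i}$, $\mathcal U_{\mathbf i}$ and $\mathcal D_{\mathbf i}$. For an index set $\Lambda$ define

$$
H_{\mathbf i}=\bigcup_{\mathbf i'\le\mathbf i}\Theta_{\mathbf i'},\qquad H(\Lambda)=\bigcup_{\mathbf i\in\Lambda}H_{\mathbf i},\qquad \mathcal S_\Lambda=\sum_{\mathbf i\in\Lambda}\mathcal D_{\mathbf i}.
$$

For finite downward closed $\Lambda$, the last two are the sparse grid and the Smolyak operator.

**Lemma 4.1.** *(a) For every $v:\Gamma\to X$ we have $\|\mathcal D_{\mathbf i}v\|_\rho\le16^{|\mathbf i|}\max_{H_{\mathbf i}}w\|v\|$.*

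*(b) If $\mathcal D_{\mathbf i}\varphi_{\mathbf k}\ne0$, then $2^{i_j}\le2k_j$ for $j\in\operatorname{supp}\mathbf i$, all other $k_j$ are even, and $\|\mathcal D_{\mathbf i}\varphi_{\mathbf k}\|_\rho\le\langle\mathbf k\rangle^5$.*

*(c) For $v\in\mathcal A_\sigma(B)$, the series $\sum_{\mathbf i}\mathcal D_{\mathbf i}v$ converges absolutely to $v$ in $L^2_\rho$.*

*Proof.* (a) We claim that the weights $\lambda_t$ of the $m$-point Gauss rule satisfy

$$
\sum_t\lambda_t\,w_j(t)^{-2}\le e^2\sqrt m. \tag{4.1}
$$

For a uniform variable the sum equals one. For a normal variable, the Jacobi matrix shows that $t^2\le4m$ at the nodes. The Gauss remainder formula shows that the rule does not overestimate any even moment. Therefore

$$
\sum_t\lambda_te^{t^2/2}\le e^2\sum_t\lambda_te^{(1-1/m)t^2/2}\le e^2\,\mathbb E\big[e^{(1-1/m)y_j^2/2}\big]=e^2\sqrt m .
$$

The tensor Gauss rule integrates $\|\mathcal U_{\mathbf i'}v\|^2$ exactly, and a variable of level zero contributes the factor one. Hence $\|\mathcal U_{\mathbf i'}v\|_\rho\le8^{|\mathbf i'|}\max_{\Theta_{\mathbf i'}}w\|v\|$. Finally, $\mathcal D_{\mathbf i}$ is a signed sum of at most $2^{|\mathbf i|}$ operators $\mathcal U_{\mathbf i'}$ with $\mathbf i'\le\mathbf i$.

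(b) For $i\ge1$, the operator $\mathcal D_i$ annihilates polynomials of degree below $2^{i-1}$. The operator $\mathcal D_0$ annihilates odd functions. This gives the restrictions on $\mathbf k$. They imply $2^{|\mathbf i|}\le\langle\mathbf k\rangle$, so the bound follows from (a) and (3.3).

(c) For each $\mathbf k$, at most $\langle\mathbf k\rangle$ of the terms $\mathcal D_{\mathbf i}\varphi_{\mathbf k}$ are nonzero, and their sum is $\varphi_{\mathbf k}$. Now use (b) and Lemma 3.3. ∎

Inequalities (3.3) and (4.1) bound the weight from opposite sides. What makes $\sqrt\rho$ work is that both hold with constants that grow only polynomially in the degree.

For $0<\epsilon\le1/2$, let $\Lambda(\epsilon)$ be the downward closure of

$$
\{\mathbf i:\ \omega(\operatorname{supp}\mathbf i)\,2^{-\sigma|\mathbf i|}\ge\epsilon\}. \tag{4.2}
$$

**Lemma 4.2.** *For every $\delta>0$ we have $|H(\Lambda(\epsilon))|\le C\epsilon^{-1/\sigma-\delta}$. Every $\mathbf i\in\Lambda(\epsilon)$ satisfies $|\mathbf i|\le\sigma^{-1}\log_2(1/\epsilon)$.*

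*Proof.* Let $\theta=1/\sigma+\delta$. Since $|H_{\mathbf i}|\le2^{|\operatorname{supp}\mathbf i|+|\mathbf i|}$, summing over (4.2) gives

$$
|H(\Lambda(\epsilon))|\le\epsilon^{-\theta}\sum_S\omega(S)^\theta\Big(2\sum_{i\ge1}2^{(1-\sigma\theta)i}\Big)^{|S|}\le C\epsilon^{-\theta}.
$$

The second claim follows from $\omega\le1$. ∎

### 4.2. The multilevel greedy algorithm

For a finite sample set $\Xi\subset\Gamma$, the reduced spaces of [6] are

$$
\begin{aligned}
G_r&=\operatorname{span}\{\mathbf f(y):y\in\Xi\},\qquad Q_r=\operatorname{span}\{p(y),p^a(y):y\in\Xi\},\\
V_r&=\operatorname{span}\{\mathbf u(y),\mathbf u^a(y),Tp(y),Tp^a(y):y\in\Xi\}.
\end{aligned}
$$

They define a compatible space $X_\Xi$, with Galerkin solution $u_\Xi$ and error bound $\triangle_\Xi$. The space $X_\Xi$ increases with $\Xi$ and contains the snapshots $u(y)$, $y\in\Xi$. It has the form

$$
X_\Xi=\operatorname{span}\{\mathcal L_mu(y):y\in\Xi,\ 1\le m\le13\} \tag{4.3}
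$$

with fixed bounded operators $\mathcal L_m$ on $X$.

The levels are finite index sets $\{0\}=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_L$ such that

$$
\mathbf i\in\Lambda_l,\ i_j\ge1\quad\Longrightarrow\quad\mathbf i-\mathbf e_j\in\Lambda_{l-1}. \tag{4.4}
$$

The usual isotropic and anisotropic Smolyak sets have this property. So do the sets $\{\mathbf i\in\Lambda:|\mathbf i|\le l\}$ for any finite downward closed $\Lambda$.

> **Algorithm 1** ([6]). Start with $\Xi=\{0\}$. For $l=1,\dots,L$: as long as some $y\in H(\Lambda_l)\setminus H(\Lambda_{l-1})$ satisfies $w(y)\triangle_\Xi(y)\ge\epsilon$, add one such $y$ to $\Xi$. Return $\Xi$ and $N_r=|\Xi|$.

In [6] a maximizer of $w\triangle_\Xi$ is added. Our results hold for every choice. By (2.3) no node is selected twice, so the algorithm terminates.

Let $\ell$ be the largest number of nonzero *uniform* coordinates of a node in $H(\Lambda_L)$. Then $\ell\le L$, and $\ell=0$ if all variables are normal.

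**Assumption 3.** *We have $0<\epsilon\le1/2$, $\Lambda(\epsilon)\subset\Lambda_L$ and $\ell\le B\log_2(1/\epsilon)$.*

By Lemma 4.2 this holds for $\Lambda_L=\Lambda(\epsilon)$, and for the isotropic grid of level $\lfloor\sigma^{-1}\log_2(1/\epsilon)\rfloor$.

## 5. Error estimates

We first bound a function by its weighted nodal values. Then we estimate the dimension needed to approximate these values. Together the two results give the global estimate.

### 5.1. A sampling inequality

The proof uses the symmetry of the measure, which Zech and Schwab [22] exploited for quadrature. Here it makes different parity classes orthogonal, while within one class every even variable contributes at second order.

**Proposition 5.1.** *Let $v\in\mathcal A_\sigma(B)$, $0<\epsilon\le1/2$ and $\mathcal I\subset\mathbb N_0^N$. Suppose that $w\|v\|\le\epsilon$ on $H_{\mathbf i}$ for every $\mathbf i\in\mathcal I\cap\Lambda(\epsilon)$. Then, for every $\delta>0$,*

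$$
\|\mathcal S_{\mathcal I}v\|_\rho\le C(\sigma,B,\delta)\,\epsilon^{\mu-\delta}.
$$

*Proof.* For $A\subset\{1,\dots,N\}$, let $v^A$ be the part of $v$ that is odd in $y_j$ for $j\in A$ and even in the other variables. The maps $v\mapsto v^A$ are mutually orthogonal projections whose sum is the identity. They commute with $\mathcal D_{\mathbf i}$, because the nodes are symmetric.

Let $S=\operatorname{supp}\mathbf i$. By Lemma 4.1(b), $\mathcal D_{\mathbf i}v^A=0$ unless $A\subset S$. In that case put $E=S\setminus A$. Every $\mathbf k$ that contributes to $\mathcal D_{\mathbf i}v^A$ satisfies $\langle\mathbf k\rangle\ge2^{|\mathbf i|}$. Its support is $S\cup E'$ for some $E'$ disjoint from $S$, and its entries on $E\cup E'$ are even and positive.

We apply (3.4) with $R=10\sigma+7$ and sum over the $\mathbf k$ with a given support. With Lemma 3.2 this yields

$$
\begin{aligned}
\|\mathcal D_{\mathbf i}v^A\|_\rho&\le2^{-10\sigma|\mathbf i|}\sum_{E'}K^{1+|S|+|E'|}\,\omega(A)\,\omega(E\cup E')^2\\
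&\le K^{1+|S|}\,2^{-10\sigma|\mathbf i|}\,\omega(A)\,\omega(E)^2 .
\end{aligned}\tag{5.1}
$$

For $\mathbf i\in\mathcal I$ we also have

$$
\|\mathcal D_{\mathbf i}v^A\|_\rho\le K^{1+|S|}\,16^{|\mathbf i|}\,\epsilon . \tag{5.2}
$$

If $\mathbf i\in\Lambda(\epsilon)$, this follows from $\|\mathcal D_{\mathbf i}v^A\|_\rho\le\|\mathcal D_{\mathbf i}v\|_\rho$ and Lemma 4.1(a). Otherwise it follows from (5.1), since $\omega(A)\omega(E)^2\le\omega(S)<2^{\sigma|\mathbf i|}\epsilon$.

Fix $\theta\in(1/\sigma,1)$. The geometric mean of (5.1) and (5.2), with exponents $\theta/2$ and $1-\theta/2$, gives

$$
\|\mathcal D_{\mathbf i}v^A\|_\rho\le K^{1+|A|+|E|}\,\epsilon^{1-\theta/2}\,\omega(A)^{\theta/2}\,\omega(E)^{\theta}\,2^{-|\mathbf i|}.
$$

The sum of $2^{-|\mathbf i|}$ over the indices with a given support equals one. Summing next over $E$ by Lemma 3.2, we find

$$
\|\mathcal S_{\mathcal I}v^A\|_\rho\le K^{1+|A|}\epsilon^{1-\theta/2}\omega(A)^{\theta/2}.
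$$

By orthogonality,

$$
\|\mathcal S_{\mathcal I}v\|_\rho^2\le\epsilon^{2-\theta}\sum_AK^{2+2|A|}\omega(A)^\theta\le C\epsilon^{2-\theta}.
$$

It remains to take $\theta$ close to $1/\sigma$. ∎

### 5.2. Widths of the weighted snapshots

Let $\Gamma_\ell$ be the set of points of $\Gamma$ with at most $\ell$ nonzero uniform coordinates. The definition of $\tau_*$ is equivalent to

$$
\tau_*=\sigma+2(2\sigma-1)(\tau-\tau_*). \tag{5.3}
$$

**Proposition 5.2.** *Let $v\in\mathcal A_{\sigma,\tau}(B)$, $\delta>0$ and $n\ge1$. There is a subspace $W\subset X$ with $\dim W\le2n$ such that*

$$
w(y)\operatorname{dist}(v(y),W)\le Ce^{\delta\ell}n^{-\tau_*+\delta}\qquad\forall y\in\Gamma_\ell . \tag{5.4}
$$

*If $v$ is affine in each variable $y_j$ with $j>N_\nu$, then $\tau_*$ can be replaced by $\tau$, with $C$ depending also on $N_\nu$.*

*Proof.* Fix $\theta\in(1/\sigma,1)$, $\eta>0$ and $M\ge1$, to be chosen below, and put $Z=n^\eta$.

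*Step 1: truncation.* Lemma 3.3 with $R=1+\tau/\eta$ gives

$$
w(y)\sum_{\langle\mathbf k\rangle>Z}\|v_{\mathbf k}\|\,|\varphi_{\mathbf k}(y)|\le Cn^{-\tau}.
$$

From now on, all multi-indices are restricted by $\langle\cdot\rangle\le Z$.

*Step 2: expansion about the origin.* Substituting $\varphi_k=\psi_k+\varphi_k(0)$ for $k\ge1$, we get

$$
\sum_{\mathbf k}v_{\mathbf k}\varphi_{\mathbf k}(y)=\sum_{(\mathbf m,\mathbf n)}v_{\mathbf m+\mathbf n}\,\psi_{\mathbf m}(y)\,\varphi_{\mathbf n}(0). \tag{5.5}
$$

Here $\mathbf m$ and $\mathbf n$ have disjoint supports, $\mathbf n$ has even entries, and $\langle\mathbf m\rangle\langle\mathbf n\rangle\le Z$.

Put $|\psi(y)|^2=\sum_{\langle\mathbf m\rangle\le Z}\psi_{\mathbf m}(y)^2$. Choose $R_0=R_0(\delta)$ so large that $c_0:=4\sum_{m\ge1}(2m)^{2-R_0}\le\min(2\delta,1/3)$. By (3.3),

$$
w(y)^2|\psi(y)|^2\le Z^{R_0}\prod_j\big(w_j(y_j)^2+c_0\chi_j(y_j)^2\big)\le Z^{R_0}e^{2\delta\ell}\qquad(y\in\Gamma_\ell). \tag{5.6}
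$$

Indeed, a normal variable contributes at most $e^{-t^2/2}+\frac13\min(t^2,1)\le1$. A uniform variable contributes $1$ if it vanishes and at most $1+2\delta$ otherwise.

Call $\mathbf n$ *near* if $\omega(\operatorname{supp}\mathbf n)\ge M^{-\sigma}$, and *far* otherwise. We split (5.5) accordingly.

*Step 3: the near part.* The number of near indices is at most

$$
\sum_{\mathbf n}\big(Z/\langle\mathbf n\rangle\big)^2\big(M^\sigma\omega(\operatorname{supp}\mathbf n)\big)^\theta\le CZ^2M^{\sigma\theta}.
$$

Write the near part as $\sum_{\mathbf k}x_{\mathbf k}(y)v_{\mathbf k}$. Each $\mathbf k$ has at most $2^{|\operatorname{supp}\mathbf k|}\le Z$ splittings $\mathbf m+\mathbf n$, and $|\varphi_{\mathbf n}(0)|\le Z$. By the Cauchy–Schwarz inequality,

$$
\sum_{\mathbf k}x_{\mathbf k}(y)^2\le CZ^5M^{\sigma\theta}|\psi(y)|^2 .
$$

Since $v_{\mathbf k}=\mathcal T_v\varphi_{\mathbf k}$, the distance of the near part from the $n$-dimensional POD space $W_1$ is at most

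$$
Cn^{-\tau}Z^{5/2}M^{\sigma\theta/2}|\psi(y)| .
$$

*Step 4: the far part.* Write it as $\sum_{\mathbf m}t_{\mathbf m}\psi_{\mathbf m}(y)$, with $t_{\mathbf m}=\sum_{\mathbf n\text{ far}}v_{\mathbf m+\mathbf n}\varphi_{\mathbf n}(0)$. Apply (3.4) with $A=\operatorname{supp}\mathbf m$, $E=\operatorname{supp}\mathbf n$ and $R=3\sigma$. For far indices $\omega(E)^2\le M^{-\sigma(2-\theta)}\omega(E)^\theta$. Using $|\varphi_{\mathbf n}(0)|\le\langle\mathbf n\rangle$ and Lemma 3.2, we obtain

$$
\|t_{\mathbf m}\|\le K^{1+|A|}\,\omega(A)\,\langle\mathbf m\rangle^{-3\sigma}M^{-\sigma(2-\theta)} .
$$

Hence $(\sum_{\mathbf m}\|t_{\mathbf m}\|^\theta)^{1/\theta}\le CM^{-\sigma(2-\theta)}$. Apply (3.5) to the operator with columns $t_{\mathbf m}$. It gives a space $W_2$ of dimension at most $n$ whose distance from the far part is at most

$$
Cn^{-1/\theta}M^{-\sigma(2-\theta)}|\psi(y)| .
$$

*Step 5: choice of the parameters.* With $W=W_1+W_2$, the left side of (5.4) is at most

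$$
Ce^{\delta\ell}Z^{(R_0+5)/2}\Big(n^{-\tau}M^{\sigma\theta/2}+n^{-1/\theta}M^{-\sigma(2-\theta)}\Big). \tag{5.7}
$$

Take $M=n^{2(\tau-\tau_*)}$. As $\theta\downarrow1/\sigma$, both exponents of $n$ in the parentheses tend to $-\tau_*$, by (5.3). Choosing $\theta$ close to $1/\sigma$ and $\eta$ small proves (5.4).

In the affine case, $v_{\mathbf m+\mathbf n}=0$ unless $\operatorname{supp}\mathbf n\subset\{1,\dots,N_\nu\}$. For $M=N_\nu!$ all such indices are near. The far part vanishes, and only the first term of (5.7) remains. ∎

### 5.3. Global error estimate

**Theorem 5.3.** *Let Assumptions 1, 2 and 3 hold, and let $\delta>0$.*

*(a) The output of Algorithm 1 satisfies*

$$
\|u-u_\Xi\|_\rho\le C\epsilon^{\mu-\delta},\qquad N_r\le C\epsilon^{-1/\tau_*-\delta},\qquad \|u-u_\Xi\|_\rho\le CN_r^{-\mu\tau_*+\delta}, \tag{5.8}
$$

*where $C$ depends only on $\sigma,\tau,B,\kappa$ and $\delta$.*

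*(b) If $u$ is affine in each variable $y_j$ with $j>N_\nu$, then (5.8) holds with $\tau$ in place of $\tau_*$, and $C$ depends also on $N_\nu$.*

*(c) For affine data (3.2), the sparse grid approximation of the reduced solution satisfies*

$$
\|\mathbb E[u]-\mathbb E[\mathcal S_{\Lambda_L}u_\Xi]\|\le\|u-\mathcal S_{\Lambda_L}u_\Xi\|_\rho\le C\epsilon^{\mu-\delta}.
$$

*Proof.* Let $P$ be the orthogonal projection onto $X_\Xi$, and put $v=(I-P)u$. Then $v\in\mathcal A_\sigma(B)$; the analogous observation is used in [9]. Every node satisfied $w\triangle_{\Xi'}<\epsilon$ for some $\Xi'\subset\Xi$. By (2.3) and $X_{\Xi'}\subset X_\Xi$, we have $w\|v\|<\epsilon$ on $H(\Lambda_L)$. Proposition 5.1 with $\mathcal I=\mathbb N_0^N$, Lemma 4.1(c) and (2.3) give the first bound in (5.8).

To count the snapshots we use a volume argument of the type found in [11, 18]. Let $y^1,\dots,y^m$, with $m=N_r-1$, be the samples selected after the origin. Put $f_i=w(y^i)u(y^i)$. By Lemma 3.3, $\|f_i\|\le C_0$ for a constant $C_0$. By the selection rule and (2.3), each $f_i$ has distance at least $\epsilon/\kappa$ from the span of its predecessors. Therefore

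$$
\|f_1\wedge\dots\wedge f_m\|\ge(\epsilon/\kappa)^m .
$$

Fix a small $\eta\in(0,1)$ and let $n=\lfloor\eta m/2\rfloor$. If $n=0$, then $N_r$ is bounded. Otherwise take $W$ from Proposition 5.2, with $\eta$ in place of $\delta$, and put $\varrho=\max_i\operatorname{dist}(f_i,W)\le C_0$.

Split each $f_i$ into its components in $W$ and $W^\perp$, and expand the exterior product. Terms with more than $2n$ factors in $W$ vanish. Each of the at most $2^m$ remaining terms has norm at most $C_0^m(\varrho/C_0)^{(1-\eta)m}$. Taking $m$-th roots and using Assumption 3, we get

$$
\epsilon\le C\varrho^{1-\eta}\le C\big(\epsilon^{-2B\eta}m^{-\tau_*+\eta}\big)^{1-\eta}.
$$

For sufficiently small $\eta$ this is the second bound in (5.8). The third follows from the first two, since $\delta$ is arbitrary. Part (b) follows in the same way from the second assertion of Proposition 5.2.

For (c), write

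$$
u-\mathcal S_{\Lambda_L}u_\Xi=\mathcal S_{\mathbb N_0^N\setminus\Lambda_L}u+\mathcal S_{\Lambda_L}(u-u_\Xi).
$$

Proposition 5.1 applies to the first term, because its index set does not meet $\Lambda(\epsilon)$. By Proposition 3.1, $u-u_\Xi$ satisfies (3.1) with a uniform constant. By (2.3), $w\|u-u_\Xi\|\le\kappa\epsilon$ on the grid. So Proposition 5.1, applied to $(u-u_\Xi)/\kappa$, bounds the second term. ∎

## 6. Lower bounds

In this section the viscosity is constant, $\mathbf u_d=0$ and $p_d=0$. The types of the random variables, uniform or normal, are arbitrary.

Let $\mathcal R\subset X$ be the space of solutions of (2.2) as $\mathbf h$ ranges over $L^2(\partial D_N)^d$. The fourth equation of (2.2) recovers $\mathbf h$ from the solution, so $\mathcal R$ is infinite dimensional. By linearity, every polynomial in $y$ with coefficients in $\mathcal R$ is the optimal solution for a Neumann datum that contains the same monomials.

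### 6.1. Sharpness for the multilevel greedy algorithm

The first lemma prevents the enlarged spaces (4.3) from capturing a direction by accident.

**Lemma 6.1.** *There are orthonormal vectors $v_0,v_1,\dots\in\mathcal R$ with the following property. If all snapshots lie in $\operatorname{span}\{v_l:l\in I\}$ and $i\notin I$, then $v_i\perp X_\Xi$.*

*Proof.* Recursively choose a unit vector $v_i\in\mathcal R$ orthogonal to $v_l$, $\mathcal L_mv_l$ and $\mathcal L_m^*v_l$ for all $l<i$ and $m\le13$. These are finitely many linear conditions. Then $v_i\perp\mathcal L_mv_l$ whenever $i\ne l$. ∎

**Theorem 6.2.** *There are $c,\epsilon_0>0$, depending only on $\sigma,\tau$ and $\kappa$, with the following property. Let $\epsilon\le\epsilon_0$ and $N\ge3\epsilon^{-1/\sigma}$. Let the levels satisfy (4.4) and $\Lambda(\epsilon)\subset\Lambda_L$. Then there is a Neumann datum, cubic in $y$, whose optimal solution $u$ lies in $\mathcal A_{\sigma,\tau}(1)$ and for which every run of Algorithm 1 gives*

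$$
N_r\ge c\,\epsilon^{-1/\tau_*},\qquad \|u-u_\Xi\|_\rho\ge\|\mathbb E[u-u_\Xi]\|\ge\frac{c\,\epsilon^{\mu}}{1+\ell}. \tag{6.1}
$$

Under Assumption 3, the factor $1+\ell$ is at most logarithmic. Hence none of the three exponents $\mu$, $1/\tau_*$ and $\mu\tau_*$ in (5.8) can be improved.

*Proof.* For small constants $c_1\le1/6$ and $c_2\le1/(2\kappa)$ put

$$
n=\lfloor c_1\epsilon^{-1/\tau_*}\rfloor,\qquad M=\lceil n^{2(\tau-\tau_*)}\rceil,\qquad M'=\lfloor\epsilon^{-1/(2\sigma)}\rfloor,\qquad \eta=\frac{c_2\epsilon}{\ell+2}.
$$

Choose $\epsilon_0$ so that $n\ge1$. By (5.3), each of $n$, $M$ and $M'$ is at most $\epsilon^{-1/\sigma}$. Define $u=u^{(1)}+u^{(2)}$ by

$$
u^{(1)}=2\epsilon\,\xi(y)\sum_{i=1}^ny_{3i}v_i,\qquad
\xi(y)=1-\frac1M\sum_{j=1}^M\frac{y_{3j-1}^2}{\mathbb E[y_{3j-1}^2]},\qquad
u^{(2)}=\eta\,v_0\sum_{j=1}^{M'}y_{3j-2}^2 .
$$

We have $\xi(0)=1$ but $\|\xi\|_\rho\le\sqrt{2/M}$. Thus the grid overestimates $u^{(1)}$. We shall see that it overlooks $u^{(2)}$.

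*Membership in the class.* By (5.3), $\epsilon\le Cc_1n^{-\sigma}M^{1-2\sigma}$. The nonzero derivatives of $u^{(1)}$ therefore satisfy, for $r=1,2$,

$$
\begin{aligned}
\|u^{(1)}\|_\rho&\le C\epsilon\sqrt n\le Cc_1,&\|\partial_{3j-1}^ru^{(1)}\|_\rho&\le C\epsilon\sqrt n/M\le Cc_1M^{-2\sigma},\\
\|\partial_{3i}u^{(1)}\|_\rho&\le C\epsilon\le Cc_1n^{-\sigma},&\|\partial_{3i}\partial_{3j-1}^ru^{(1)}\|_\rho&\le C\epsilon/M\le Cc_1n^{-\sigma}M^{-2\sigma}.
\end{aligned}
$$

Similarly, $\|u^{(2)}\|_\rho\le Cc_2$ and $\|\partial^r_{3j-2}u^{(2)}\|_\rho\le Cc_2(M')^{-2\sigma}$.

The functions $\xi y_{3i}$ are orthogonal. So $u^{(1)}$ has $n$ nonzero singular values, each at most $2\epsilon\sqrt{2/M}\le Cc_1n^{-\tau}$. The operator $\mathcal T_{u^{(2)}}$ has rank one, whence $s_{k+1}(u)\le s_k(u^{(1)})$. For small $c_1$ and $c_2$ we conclude that $u\in\mathcal A_{\sigma,\tau}(1)$.

*The run of the algorithm.* In the variable $y_{3i}$ write $\Theta_1=\{0,\pm z_i\}$. Here $z_i=\sqrt{3/5}$ or $z_i=\sqrt3$, and in both cases $z_iw_{3i}(z_i)>1/2$. Let $I_l=\{i\le n:\mathbf e_{3i}\in\Lambda_l\}$.

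We claim that after level $l$ the set $\Xi$ consists of the origin and exactly one of the two nodes $\pm z_i\mathbf e_{3i}$ for each $i\in I_l$. This is true for $l=0$, where $u(0)=0$. Suppose it is true for $l-1$, and consider a node $y$ of level $l$.

First suppose that $y$ is not of the form $\pm z_i\mathbf e_{3i}$ with $i\in I_l\setminus I_{l-1}$. By (4.4), every $i\le n$ with $y_{3i}\ne0$ belongs to $I_{l-1}$. Hence $u^{(1)}(y)\in X_\Xi$. Since $te^{-t/4}\le2$ for $t\ge0$, we get

$$
w(y)\triangle_\Xi(y)\le\kappa\,w(y)\|u^{(2)}(y)\|\le\kappa\eta(\ell+2)<\epsilon .
$$

Such a node is never selected.

Now let $y=\pm z_i\mathbf e_{3i}$ with $i\in I_l\setminus I_{l-1}$. Then $u(y)=\pm2\epsilon z_iv_i$. As long as neither of these two nodes has been selected, Lemma 6.1 and (2.3) give $w(y)\triangle_\Xi(y)>\epsilon$. Once one is selected, the error bound vanishes at both. This proves the claim.

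*Conclusion.* Since $(6n)^{-\sigma}\ge\epsilon$, all $\mathbf e_{3i}$ with $i\le n$ lie in $\Lambda(\epsilon)$. Thus $N_r=n+1$. By Lemma 6.1, $v_0\perp X_\Xi$, so

$$
\|\mathbb E[u-u_\Xi]\|\ge(\mathbb E[u],v_0)_X\ge\eta M'/3 .
$$

This gives (6.1). ∎

**Remark 6.1.** The estimate (7.19) of [6] bounds the reduced basis contribution to the error in the mean by the largest nodal error. This requires an additional factor that grows with the dimension. Take uniform variables, the isotropic grid of level one, and $u=\eta v_0\sum_{j\le N}y_j^2$ with $\eta=\epsilon/\kappa$. The Smolyak operator reproduces $u$, no node beyond the origin is selected, and the largest nodal error is $3\eta/5$. The error in the mean is $\eta N/3$. For affine data, Theorem 5.3(c) is a substitute that is uniform in $N$.

**Remark 6.2.** The size of $H(\Lambda(\epsilon))$ has the optimal exponent. On a sparse grid with $m$ nodes, fewer than $m$ coordinates ever differ from zero. Let $J$ be the set of the remaining coordinates, and let $N\ge2m$. The map $cv_0\sum_{j\in J}j^{-\sigma}y_j$ lies in $\mathcal A_{\sigma,\tau}(1)$, vanishes on the grid, and has norm at least $cm^{1/2-\sigma}$. So the error $\epsilon^\mu$ requires $m\ge c\epsilon^{-1/\sigma}$. In this class, the balance asked for in [6, Section 8.1] is therefore $\epsilon\approx m^{-\sigma}$.

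### 6.2. A bound for all deterministic methods

We next ask whether another weight, training set or selection rule could reach the POD rate. Fix an effectivity $\kappa_0>1$. A *deterministic method* maintains a subspace $W\subset X$, initially $\{0\}$. It performs finitely many of the following operations, each determined by the earlier answers:

1. Choose $y\in\Gamma$, receive $u(y)$, and add it to $W$.
2. Add to $W$ any vector of its own choice.
3. Choose $y\in\Gamma$ and receive a number $\triangle$ with $\operatorname{dist}(u(y),W)\le\triangle\le\kappa_0\operatorname{dist}(u(y),W)$.

The method has no other access to the Neumann datum. It has *budget* $(n,n_e)$ if, on every input, it stops with $\dim W\le n$ after at most $n_e$ operations of the third kind. For $n_e=\infty$ we also allow it to receive error bounds for all $y\in\Gamma$ at once. Put

$$
\gamma=\frac{\mu\tau}{\tau-1/2}\in(0,1].
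$$

**Theorem 6.3.** *There are $c,C>0$, depending only on $\sigma,\tau$ and $\kappa_0$, with the following property. Let $n\ge1$ and $N\ge Cn^{\tau/\sigma}$. For every deterministic method with budget $(n,n_e)$, there are an optimal solution $u\in\mathcal A_{\sigma,\tau}(1)$, affine in each variable, and admissible error bounds, such that the final space satisfies*

$$
\|\operatorname{dist}(u,W)\|_\rho\ge c\,n^{-\mu\tau}. \tag{6.2}
$$

*If $n_e\le\exp(n^\gamma)$, then $u$ can be taken linear in $y$, with data satisfying (3.2).*

The proof uses a resisting oracle in the sense of [17]. We run the method on a map of high rank, and afterwards compress the part that it has not seen.

For a set $\mathcal E$ of unit vectors in a Euclidean space, put $\mathfrak g(\mathcal E)=\mathbb E\sup_{x\in\mathcal E}|(g,x)|$, where $g$ is a standard Gaussian vector. We use the following form of Gordon's theorem [13], see [21, Theorem 9.1.1]. A standard Gaussian matrix $\mathsf G$ with $r$ rows satisfies

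$$
\mathbb E\sup_{x\in\mathcal E}\big|\,\|\mathsf Gx\|-\sqrt r\,\big|\le C\,\mathfrak g(\mathcal E) \tag{6.3}
$$

with an absolute constant $C$. For finite sets, $\mathfrak g(\mathcal E)\le\sqrt{2\log(2|\mathcal E|)}$. For polynomial images we use the device of taking high powers, as in [2].

**Lemma 6.4.** *Let $\Psi$ be a polynomial map of degree at most $k$ from $\mathbb R^s$ to a Euclidean space. The set $\mathcal E=\{\Psi(y)/\|\Psi(y)\|:\Psi(y)\ne0\}$ satisfies $\mathfrak g(\mathcal E)\le C(k)\sqrt s$.*

*Proof.* On $\{\Psi\ne0\}$, the functions $(g,\Psi)^s/\|\Psi\|^s$ span a space of bounded functions. Its dimension $t$ is at most $\binom{s+ks}{s}\le(e(k+1))^s$. Choose $t$ points at which the determinant of a basis has at least half of its supremum in modulus. By Cramer's rule, every function in the space is bounded by $2t$ times its largest modulus at these points.

Let $\mathcal E_0\subset\mathcal E$ consist of the corresponding unit vectors. Taking $s$-th roots gives

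$$
\sup_{x\in\mathcal E}|(g,x)|\le2e(k+1)\max_{x\in\mathcal E_0}|(g,x)|\qquad\text{for every }g .
$$

Hence $\mathfrak g(\mathcal E)\le2e(k+1)\sqrt{2\log(2t)}\le C(k)\sqrt s$. ∎

*Proof of Theorem 6.3.* Let $k=1$ if $n_e\le\exp(n^\gamma)$, and $k=\lceil\tau/(\sigma\gamma)\rceil$ otherwise. Put

$$
J=\lceil(2n^{\tau/\sigma})^{1/k}\rceil,\qquad m=J^k,\qquad\lambda=c_0n^{-\tau},
$$

with a small constant $c_0$. Then $2n\le2n^{\tau/\sigma}\le m\le Cn^{\tau/\sigma}$. In the second case we also have $J\le4n^\gamma$.

Divide the first $kJ$ variables into $k$ blocks of size $J$. Let $\phi_1,\dots,\phi_m$ be the products that contain one factor $\varphi_1(y_j)$ from each block. They are orthonormal in $L^2_\rho$. Take orthonormal vectors $e_1,\dots,e_m\in\mathcal R$, let $\mathcal R_0$ be their span, and put $\Phi=\sum_i\phi_ie_i$.

*Step 1: a trial run.* Run the method on $\lambda\Phi$, answering with exact distances. Let $W^*$ be the final space. Let $W'$ be the orthogonal projection of $W^*$ onto $\mathcal R_0$, and let $P$ be the orthogonal projection onto $W'$. Its rank is at most $n$.

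The space $\mathcal R_1=\mathcal R_0\ominus W'$ is orthogonal to $W^*$. The map $\Psi=(I-P)\Phi$ takes values in $\mathcal R_1$. It vanishes wherever a snapshot was requested, because $W^*\cap\mathcal R_0\subset W'$.

*Step 2: compression.* Consider the vectors $(I-P)e_i$, $i\le m$, and the vectors $\Psi(y)$ at all points where an error bound was requested. Let $\mathcal E$ consist of the nonzero ones, normalized. Then $\mathfrak g(\mathcal E)\le Cn^{\gamma/2}$. In the first case this follows from $|\mathcal E|\le m+n_e$. In the second it follows from Lemma 6.4 with $s=kJ$, together with the bound for finite sets.

Put $r=\lceil C_1n^\gamma\rceil$, with $C_1$ large. There is a linear map $\mathsf G_0:\mathcal R_1\to\mathcal R_1$ of rank at most $r$ such that

$$
\kappa_0^{-1}\le\|\mathsf G_0x\|\le1\qquad\forall x\in\mathcal E. \tag{6.4}
$$

If $\dim\mathcal R_1\le r$, take the identity. Otherwise rescale a matrix provided by (6.3) and embed $\mathbb R^r$ isometrically in $\mathcal R_1$. Define

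$$
u=\lambda\,(P\Phi+\mathsf G_0\Psi).
$$

This is a polynomial with values in $\mathcal R$, hence an optimal solution. It is affine in each variable, and linear if $k=1$.

*Step 3: the method cannot distinguish $u$ from $\lambda\Phi$.* The requested snapshots agree, since $\Psi$ vanishes there. For $W\subset W^*$ and $x\in\mathcal R_1$,

$$
\operatorname{dist}(P\Phi(y)+x,W)^2=\operatorname{dist}(P\Phi(y),W)^2+\|x\|^2 .
$$

Apply this with $x=\Psi(y)$ and with $x=\mathsf G_0\Psi(y)$. By (6.4), every answer of the trial run is an admissible error bound for $u$. With these answers the method returns $W^*$, and

$$
\|\operatorname{dist}(u,W^*)\|_\rho^2\ge\lambda^2\sum_{i=1}^m\|\mathsf G_0(I-P)e_i\|^2\ge\frac{\lambda^2(m-n)}{\kappa_0^2}\ge\frac{c_0^2}{\kappa_0^2}\,n^{-2\tau+\tau/\sigma}.
$$

This is (6.2).

*Step 4: membership in the class.* By (6.4), the coefficient of each $\phi_i$ in $u$ has norm at most $\lambda\le Cc_0J^{-\sigma k}$. A nonzero derivative of order $l\le k$ is a sum of $J^{k-l}$ orthogonal terms. Its norm is at most

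$$
3^{l/2}\lambda J^{(k-l)/2}\le Cc_0J^{-\sigma l}\le(kJ)^{-\sigma l}
$$

if $c_0$ is small. This proves (3.1) with $B=1$.

The operator $\mathcal T_u$ is a sum of two terms. The first has rank at most $n$ and norm at most $\lambda$. The second has rank at most $r$ and Hilbert–Schmidt norm at most

$$
\lambda\sqrt m\le Cc_0n^{-\mu\tau}\le Cc_0r^{1/2-\tau}.
$$

Hence $s_i(u)=0$ for $i>n+r$. For $i\le n+r\le Cn$ we get

$$
s_i(u)\le\lambda+Cc_0\,r^{1/2-\tau}\,i^{-1/2}\,\mathbf 1_{i\le r}\le Cc_0\,i^{-\tau}.
$$

So $u\in\mathcal A_{\sigma,\tau}(1)$ for small $c_0$. Finally, if $k=1$, the fourth equation of (2.2) gives $\|\mathbf h_j\|_{V'}\le C\|\partial_ju\|\le Cj^{-\sigma}$, which is (3.2). ∎

**Corollary 6.5.** *Fix $N_\nu$, and consider the solutions in $\mathcal A_{\sigma,\tau}(B)$ that are affine in each $y_j$ with $j>N_\nu$. The supremum of the convergence orders that deterministic methods achieve on this class, uniformly in $N$, equals $\mu\tau$. Algorithm 1 achieves every smaller order with polynomially many evaluations of the error bound.*

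*Proof.* Theorem 6.3 excludes larger orders. By (4.3), Algorithm 1 with a fixed selection rule is a deterministic method with $\dim W\le13N_r$. The proof of Theorem 5.3(b) bounds $N_r$ and $\|\operatorname{dist}(u,X_\Xi)\|_\rho$ for any error bounds of effectivity $\kappa_0$.

Take $\epsilon=n^{-\tau+\delta}$ and $\Lambda_L=\Lambda(\epsilon)$. For large $n$ we get $13N_r\le n$ on the class, and the error is $O(n^{-\mu\tau+2\delta})$. The number of evaluations is at most $(N_r+L)|H(\Lambda(\epsilon))|$, which is polynomial in $n$ by Lemma 4.2. On inputs outside the class, we stop the algorithm before it exceeds its budget. ∎

## 7. Concluding remarks

For the classes considered here, the weighted sparse grid test certifies the power $1-1/(2\sigma)$ of its tolerance. The multilevel greedy algorithm converges with the order $\mu\tau_*$ in general and with the order $\mu\tau$ in the affine case. When $\tau>\sigma$, both orders exceed that of polynomial approximation. The remaining gap between $\mu\tau$ and the POD order is shared by all deterministic methods of Section 6.2.

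The upper bounds lose an arbitrarily small power, and their constants depend on $\alpha$ and on the viscosity bounds. In particular, lognormal viscosities are not covered. The examples in Section 6 depend on the tolerance or the budget, and concern the problem without spatial discretization. Theorem 6.3 does not apply to randomized selection as in [8, 10], nor to methods that inspect the data or the residual vectors. For the full class $\mathcal A_{\sigma,\tau}(B)$, the best deterministic order lies between $\mu\tau_*$ and $\mu\tau$, and we have not determined it.
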